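\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Risk-Averse Value Function Learning\\ in a Hyperspace of Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many simulated transitions are needed to solve a Markov decision problem with mini-batch transition risk mappings, when the value function is only known to be close to a linear combination of features. We prove that the effort is exponential only in the number of near ties along a trajectory, provided that the problem belongs to a graded family of problems, or hyperspace. Every finite-horizon problem is such a family by itself. The result holds for every coherent base measure, discount factor, and level of risk aversion. It needs no contraction of the projected operator and no closure of the feature space, and the feature error does not limit the attainable accuracy. Under bounded density conditions, the method is polynomial as soon as the feature error is below an inverse polynomial threshold. The hyperspace cannot be dispensed with. We construct discounted policy evaluation problems with batches of two, exact features, and bounded densities, which need exponentially many transitions when solved alone, and polynomially many when solved together with their neighbors.
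\end{abstract}

\section{Introduction}

Let $\Xc$ be a finite, possibly enormous, set of states, let $U(i)$ be the finite set of controls available at $i\in\Xc$, and let $\Sc$ be the set of all pairs $s=(i,u)$ with $u\in U(i)$. The system is accessible through a simulator. A \emph{draw} at $s$ returns a cost $Z\in[-1,1]$ and a successor $j\in\Xc$, from a joint distribution depending on $s$. The expected cost of a fixed policy, with discount factor $\alpha$, can be found by averaging over trajectories. The effort is polynomial in the horizon $H=1/(1-\alpha)$, whatever the size of $\Xc$. For a Markov risk measure \cite{R10} such averaging is not available, because the weights of the transitions depend on the unknown value function.

Ruszczy\'nski and Yang \cite{RY} address this difficulty with mini-batch transition risk mappings (see also \cite{DR}), which have unbiased estimates based on $N$ draws, and with a feature model of the value function. Their analysis rests on a contraction property of the projected dynamic programming operator. For batches of two and risk weight $c$, their condition reads $\alpha\sqrt{1+c}<1$, so the risk weight has to vanish like $1/H$. They also report that training on one instance is inferior to training in a \emph{hyperspace} of related instances. Two questions arise. Can a risk-averse value function be learned efficiently, at a fixed level of risk aversion and for a long horizon, if the features merely approximate it? And can other instances be necessary for this?

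We answer both questions. Call it a near tie when the random cost-to-go of a transition concentrates, or two controls have almost equal values, at the resolution of the feature model. Theorem~\ref{t:main} shows that in a graded hyperspace any accuracy is attained with a polynomial number of draws, times a factor exponential in the number of near ties along a trajectory. This factor cannot be avoided. Under bounded density conditions and with sufficiently good features it is harmless, and the method is polynomial at every level of risk aversion (Corollary~\ref{c:poly}). Theorem~\ref{t:lower} shows that without the grading, all other assumptions being kept, $\exp(\Omega(c^2H))$ draws are necessary. Under the same assumptions on features and densities, finite-horizon evaluation is thus polynomial, while stationary discounted evaluation is exponential.

Restrictions that link the discount factor to the distortion of probabilities also appear in the robust method of \cite{TMX} and in the risk-averse method of temporal differences of \cite{KR}. The guarantees of \cite{Lam,RZ} replace them with structural assumptions on the dynamic programming operator or on the transition kernel. A recent computational study is \cite{PR}. We know of no earlier polynomial bound for Markov risk measures at a fixed level of risk aversion in which the features are only required to approximate the value function.

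In the expected value case, a linear optimal $Q$-function is known to suffice in finite horizon if the best control is separated from the others by a gap \cite{DKWY,LCCGW}. For deterministic systems, \cite{DLMW} allows feature errors that are small relative to the gap. A related result for softmax policies is in \cite{FMR}. These are the closest predecessors of our upper bound. They do not apply to coherent risk, where the implicit adversary has a continuum of decisions and no gap. Exponential lower bounds for linear optimal value functions, with a growing number of controls, are due to \cite{WAS,WSG}. We borrow from them the idea of hiding the difference between instances in rare states. Our instances have no controls at all, and they are built on the multiplicity of solutions of a Riccati equation \cite{Wil}.

Several of our tools come from elsewhere. Regression on realized costs goes back to \cite{LS}, and its analysis under a margin condition to \cite{Bel}. Planning by linearization of a smooth operator is used in \cite{GDMMV}, and branching only at nearly optimal controls in \cite{GVM}. Our recursive estimator is a multilevel Picard scheme \cite{EHJK,BJKK}. The core sets, and the comparison with an idealized run, follow \cite{Yin}. The benefit of a curriculum of tasks for exploration is analyzed in \cite{LZML}.

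In section~\ref{s:model}, we describe the model and define near ties. In section~\ref{s:lin}, we show that the nonlinear part of any mini-batch mapping is controlled by the probability of a near tie. Section~\ref{s:learn} contains the learning method and its analysis. In section~\ref{s:lower}, we construct problems that cannot be learned alone.

\section{Mini-Batch Markov Risk Measures}
\label{s:model}

A coherent measure of risk \cite{ADEH}, applied to a sample of size $N$, is a function of the form
\[
h_s(y)=\max_{g\in\Gc_s}\langle g,y\rangle,\qquad y\in\Rb^N,
\]
where $\Gc_s$ is a nonempty closed convex set of probability vectors. We assume that $h_s(y)$ and a maximizer can be computed. Each pair $s$ has a known discount factor $\alpha_s\in[0,1]$. For $w:\Sc\to\Rb$ define
\begin{equation}
\label{D}
(\Dc w)(s)=\Eb\,h_s\big(y^1(w),\dots,y^N(w)\big),\qquad
y^m(w)=Z^m+\alpha_s\min_{u\in U(j^m)}w(j^m,u),
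\end{equation}
where the \emph{batch} $(Z^1,j^1),\dots,(Z^N,j^N)$ consists of independent draws at $s$. The equation $v=\Dc v$ is the dynamic programming equation of \cite{RY}, written for $Q$-factors. If each state has one control, it is their policy evaluation equation. Their principal example is
\begin{equation}
\label{two}
N=2,\qquad h(y)=(1-c)\frac{y^1+y^2}{2}+c\max(y^1,y^2)=\frac{y^1+y^2}{2}+\frac c2\,|y^1-y^2|.
\end{equation}

A \emph{path} is a sequence of pairs $s_0,s_1,\dots$ in which the state of $s_{t+1}$ is a possible successor of $s_t$. A pair with $\alpha_s=0$ is terminal and has no successors. We set $\beta_0=1$ and $\beta_t=\alpha_{s_0}\cdots\alpha_{s_{t-1}}$, with $\beta_t=0$ after termination, and we assume that
\[
\sum_{t\ge0}\beta_t\le H\quad\text{on every path}.
\]
This covers problems with $H$ stages and discounted problems with $\alpha=1-1/H$. It implies $\beta_t\le H/(t+1)$, so the weight is at least halved in any $\lceil 2H\rceil$ steps. Moreover,
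\begin{equation}
\label{nonexp}
|\Dc w-\Dc w'|(s)\le\alpha_s\max_{s'}|w-w'|(s'),
\end{equation}
with the maximum over the pairs that may follow $s$. Hence a power of $\Dc$ is a contraction in the maximum norm, the solution $v$ is unique, and $|v|\le H$.

Fix an accuracy $\varepsilon$ and a resolution $\eta$, with $0<\varepsilon\le\eta\le H$. Let $Y=Z+\alpha_s\min_u v(j,u)$ be the true cost-to-go of a draw at $s$. Let $\gap(j)$ be the difference between the two smallest of the numbers $v(j,u)$, $u\in U(j)$, with $\gap(j)=\infty$ if there is one control. The \emph{near tie probabilities} at $s$ are
\[
p_1(s)=\sup_{x\in\Rb}\Pb\{|Y-x|\le\eta\},\qquad p_2(s)=\Pb\{\gap(j)\le3\eta\},\qquad p(s)=p_1(s)+p_2(s).
\]
By convention, $p_1(s)=0$ if the successor of $s$ is deterministic, and $p_1(s)=p_2(s)=0$ if $s$ is terminal. In policy evaluation $p_2=0$.

Finally, we fix a depth $T$ and a known bound $K$ on the \emph{number of near ties}, so that
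\begin{equation}
\label{TK}
\beta_T\le\frac{\varepsilon}{4\eta}\qquad\text{and}\qquad\sum_{t<T}p(s_t)\le K\qquad\text{on every path}.
\end{equation}
One can always take $T\le3H\log_2(8\eta/\varepsilon)$. In a finite-horizon problem, the number of stages will do. Throughout, $n=N\max_j|U(j)|$, the letter $C$ stands for absolute constants, and $e_m$ is the $m$th unit vector.

\section{Linearization of Mini-Batch Transition Risk Mappings}
\label{s:lin}

Suppose we have an approximation $\tilde v$ with $|\tilde v-v|\le\eta/2$. Consider a batch drawn at $s$. Let $\tilde u^m$ minimize $\tilde v(j^m,\cdot)$, let $\tilde y=y(\tilde v)$, and let $g\in\Gc_s$ satisfy $\langle g,\tilde y\rangle=h_s(\tilde y)$. Freezing these choices makes the risk of the batch an affine function of $w$. The remainder is
\begin{equation}
\label{R}
R(w)=h_s\big(y(w)\big)-\sum_{m=1}^N g_m\big[Z^m+\alpha_s w(j^m,\tilde u^m)\big].
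\end{equation}
It depends on at most $n$ values of $w$, and $R(\tilde v)=0$.

We measure the size of $R$ by a computable number $\lambda\in[0,1]$, the \emph{sensitivity} of the batch. With $\rho=2N\eta$, put
\[
S=\frac1N\sum_{m=1}^N\big[h_s(\tilde y+\rho e_m)+h_s(\tilde y-\rho e_m)-2h_s(\tilde y)\big].
\]
The sensitivity is given by the first of the following rules that applies:
\begin{itemize}
\item $\lambda=0$ if $s$ is terminal;
\item $\lambda=1$ if, for some $m$, the two smallest of the numbers $\tilde v(j^m,u)$ differ by at most $2\eta$;
\item $\lambda=0$ if $j^1=\dots=j^N$;
\item $\lambda=\min\{1,S/(2\eta)\}$ otherwise.
\end{itemize}

The base measure may have kinks anywhere. The next lemma shows that, owing to the independence of the draws, a batch is seldom close to them.

\begin{lemma}
\label{l:lin}
On the cube $\{w:|w-\tilde v|\le\eta\}$, the function $R$ is Lipschitz continuous in the maximum norm with constant $2\lambda$. Furthermore, $\Eb\,\lambda\le3N^2p(s)$.
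\end{lemma}

\begin{proof}
At a terminal pair $R=0$. Both terms in \eqref{R} are $1$-Lipschitz, which settles the case $\lambda=1$. If neither of the first two rules applies, the controls $\tilde u^m$ remain minimizers throughout the cube. Then $R(w)=b(z)$, where $z_m=\alpha_s(w-\tilde v)(j^m,\tilde u^m)$ and
\[
b(z)=h_s(\tilde y+z)-h_s(\tilde y)-\langle g,z\rangle .
\]
The function $b$ is convex and nonnegative. If all successors coincide, $z$ has equal components and $b(z)=0$. In general, for $\|z\|_\infty\le2\eta$,
\[
b(z)\le\frac1N\sum_{m}b(Nz_me_m)\le\frac1N\sum_m\big[b(\rho e_m)+b(-\rho e_m)\big]=S .
\]
Take $z\ne z'$ of norm at most $\eta$, and let $z''=z'+\eta(z'-z)/\|z'-z\|_\infty$. By convexity,
\[
\frac{b(z')-b(z)}{\|z'-z\|_\infty}\le\frac{b(z'')-b(z')}{\eta}\le\frac S\eta .
\]
This proves the first assertion.

The second rule applies only if $\gap(j^m)\le3\eta$ for some $m$, which has probability at most $Np_2(s)$. The fourth rule applies only if the successor is random, and in that case we estimate $\Eb S$. Fix $m$ and condition on all draws but the $m$th. As a function of its $m$th argument, $h_s$ is convex with slopes in $[0,1]$. Its second derivative is thus a nonnegative measure $\nu$ of mass at most one, and the $m$th bracket in $S$ equals
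\[
\int\big(\rho-|\tilde y^m-x|\big)_+\,\nu(dx).
\]
The variable $\tilde y^m$ is independent of $\nu$ and is within $\eta/2$ of a copy of $Y$. The expectation of the bracket is therefore at most
\[
\rho\,\sup_x\Pb\{|Y-x|\le(2N+1)\eta\}\le\rho(2N+1)p_1(s).
\]
Consequently $\Eb\,\lambda\le Np_2(s)+N(2N+1)p_1(s)\le3N^2p(s)$.
\end{proof}

\begin{remark}
\label{r:spectral}
\upshape
Suppose $h_s$ is a fixed weighted average of order statistics, as are \eqref{two}, the sample maximum, and the sample Average Value at Risk. Then, in all our upper bounds, $p_1(s)$ may be replaced by
\[
\Pb\{j^1\ne j^2,\ |Y^1-Y^2|\le3\eta\}.
\]
This is the useful form when there are few successors. To justify it, change the fourth rule to $\lambda=1$ if $|\tilde y^m-\tilde y^l|\le2\eta$ for two draws with different successors, and $\lambda=0$ otherwise. In the latter case, the vectors $\tilde y$ and $\tilde y\pm z$ are ordered alike for every $w$ in the cube. Hence $b(z)+b(-z)=0$ and $R(w)=0$. The bound on $\Eb\,\lambda$ follows by summing over pairs of draws.
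\end{remark}

\section{Value Function Learning}
\label{s:learn}

Fitting features to one-step targets may magnify the error at each iteration. We avoid this by using the fitted function only to steer the simulation. The targets are computed to any desired accuracy, so they do not inherit the errors of the fit.

\subsection{Lookahead That Branches at Near Ties}

Keep $\tilde v$ as in section~\ref{s:lin}, and let $v_t=\Dc^t\tilde v$. By \eqref{nonexp} and \eqref{TK},
\begin{equation}
\label{vt}
|v_t-\tilde v|\le\eta\quad\text{for all }t,\qquad\qquad |v_T-v|\le\varepsilon/8 .
\end{equation}

A \emph{guided trajectory} of depth $t$ from $s_0=s$ is generated as follows. At step $\tau=0,\dots,t-1$, we draw a batch at $s_\tau$ and compute its weights $g$, remainder $R_\tau$, and sensitivity $\lambda_\tau$. We select the index $m$ with probability $g_m$, record $Z_\tau=Z^m$, and move to $s_{\tau+1}=(j^m,\tilde u^m)$. Independently of the selection, we \emph{mark} the step with probability $\lambda_\tau$, and we let $\chi_\tau$ be the indicator of the mark. The trajectory stops after the step at a terminal pair. Its return
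\[
G=\sum_{\tau<t}\beta_\tau Z_\tau+\beta_t\tilde v(s_t)
\]
satisfies $|G|\le3H$. By \eqref{D} and \eqref{R}, $v_t(s)=\Eb[Z_0+\alpha_sv_{t-1}(s_1)+R_0(v_{t-1})]$. Iterating, we obtain
\begin{equation}
\label{identity}
v_t(s)=\Eb\Big[G+\sum_{\tau<t}\beta_\tau R_\tau(v_{t-\tau-1})\Big].
\end{equation}

We estimate the remainders in \eqref{identity} recursively, and only at the marked steps. Random estimates $W_k(t,s)$ of $v_t(s)$ are defined by induction on $k$, starting from $W_0(t,s)=\tilde v(s)$. For $l\ge1$, a \emph{correction of level $l$} is obtained from a new guided trajectory as
\[
\varGamma_l=\sum_{\tau<t:\ \chi_\tau=1}\frac{\beta_\tau}{\lambda_\tau}\Big[R_\tau\big(W_l(t-\tau-1,\cdot)\big)-R_\tau\big(W_{l-1}(t-\tau-1,\cdot)\big)\Big].
\]
Here $W_l$ and $W_{l-1}$ are computed, with fresh draws, at each of the at most $n$ pairs on which $R_\tau$ depends. Let $m_0=\lceil24H^2/\eta^2\rceil$, and let $\operatorname{av}_r(X)$ denote the average of $r$ independent copies of $X$. For $k\ge1$ we set
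\begin{equation}
\label{W}
\widehat W_k(t,s)=\operatorname{av}_{m_06^k}(G)+\sum_{l=1}^{k-1}\operatorname{av}_{6^{k-l}}(\varGamma_l),
\end{equation}
with independent terms. The estimate $W_k(t,s)$ is the projection of $\widehat W_k(t,s)$ on the interval $[\tilde v(s)-\eta,\tilde v(s)+\eta]$.

\begin{theorem}
\label{t:look}
Suppose $\tilde v$ can be evaluated, and $|\tilde v-v|\le\eta/2$, at all pairs reachable from $s$ in one or more steps. For every $\delta\in(0,1)$, an estimate that is within $\varepsilon$ of $v(s)$ with probability at least $1-\delta$ can be computed with at most
\begin{equation}
\label{Q}
Q(\delta)=C\,\frac{NTH^2\eta}{\varepsilon^{3}}\,\exp\big(CnN^2K\big)\,\ln\frac2\delta
\end{equation}
draws.
\end{theorem}

\begin{proof}
\emph{Step 1: Weights.} Put $\gamma=576n$ and $\pi(s)=3N^2p(s)$. Define $A_0(s)=1$ and
\[
A_t(s)=\big(1+\gamma\pi(s)\big)A'_t(s),\qquad A'_t(s)=\max_{s'}A_{t-1}(s'),
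\]
where $s'$ runs over the pairs that may follow $s$, and $A'_t(s)=1$ if $s$ is terminal. By \eqref{TK},
\[
1\le A_t(s)\le\bar A:=\exp(3\gamma N^2K),\qquad t\le T.
\]
Along a guided trajectory of depth $t$, write $a_\tau=A'_{t-\tau}(s_\tau)$. For $q=1,2$ we have
\[
\gamma\pi(s_\tau)a_\tau^q\le A_{t-\tau}(s_\tau)^q-a_\tau^q\qquad\text{and}\qquad A_{t-\tau-1}(s_{\tau+1})\le a_\tau .
\]
By Lemma~\ref{l:lin}, the conditional probability of a mark, given the history up to the arrival at $s_\tau$, is at most $\pi(s_\tau)$. Telescoping gives
\begin{equation}
\label{tele}
\Eb\sum_{\tau<t}\lambda_\tau a_\tau^q=\Eb\sum_{\tau<t}\chi_\tau a_\tau^q\le\frac{A_t(s)^q}{\gamma},\qquad q=1,2.
\end{equation}
The same inequality applies to the part of the trajectory after step $\tau$. Thus the conditional expectation of $\sum_{\tau'>\tau}\chi_{\tau'}a_{\tau'}$, given the history up to the arrival at $s_{\tau+1}$, is at most $a_\tau/\gamma$. Expanding the square, we get
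\begin{equation}
\label{square}
\Eb\Big(\sum_{\tau<t}\chi_\tau a_\tau\Big)^2\le\Big(1+\frac2\gamma\Big)\Eb\sum_{\tau<t}\chi_\tau a_\tau^2\le\frac{2A_t(s)^2}{\gamma}.
\end{equation}

\emph{Step 2: The error.} We show by induction on $k$ that, for all $t\le T$,
\begin{equation}
\label{err}
\Eb\big(W_k(t,s)-v_t(s)\big)^2\le\eta^24^{-k}A_t(s)^2,
\end{equation}
and that the same bound holds for $\widehat W_k$ if $k\ge1$. The case $k=0$ is contained in \eqref{vt}.

Let $k\ge1$, and abbreviate $A=A_t(s)$. All arguments of the remainders lie in the cube of Lemma~\ref{l:lin}, and $R_\tau$ vanishes on this cube if $\lambda_\tau=0$. Since $R_\tau(W_0)=0$, the expectations in \eqref{W} telescope:
\[
\Eb\,\widehat W_k(t,s)=\Eb\Big[G+\sum_{\tau<t}\beta_\tau R_\tau\big(W_{k-1}(t-\tau-1,\cdot)\big)\Big].
\]
Condition on a trajectory, with its batches and marks. For $l<k$, the induction hypothesis shows that the largest of the at most $n$ errors of $W_l$ at step $\tau$ has $L^2$-norm at most $\sqrt n\,\eta2^{-l}a_\tau$. Comparing with \eqref{identity}, and using Lemma~\ref{l:lin} and \eqref{tele}, we bound the bias:
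\[
\big|\Eb\,\widehat W_k(t,s)-v_t(s)\big|\le\Eb\sum_{\tau<t}2\lambda_\tau\sqrt n\,\eta2^{1-k}a_\tau\le\frac{4\sqrt n}{\gamma}\,\eta2^{-k}A .
\]
In the same way, the conditional $L^2$-norm of $\varGamma_l$ is at most
\[
2\sqrt n\,\eta\big(2^{-l}+2^{1-l}\big)\sum_{\tau<t}\chi_\tau a_\tau .
\]
Hence \eqref{square} gives $\Eb\varGamma_l^2\le72n\eta^24^{-l}A^2/\gamma=\eta^24^{-l}A^2/8$. The variance of \eqref{W} is therefore at most
\[
\frac{9H^2}{m_06^k}+\frac{\eta^24^{-k}A^2}{8}\sum_{l=1}^{k-1}\Big(\frac46\Big)^{k-l}\le\Big(\frac14+\frac14\Big)\eta^24^{-k}A^2 .
\]
Adding the squared bias, we obtain the bound for $\widehat W_k$. By \eqref{vt}, the projection does not increase the error, and \eqref{err} follows.

\emph{Step 3: The effort.} Let $E_k(t,s)$ be the expected number of guided trajectories generated for $\widehat W_k(t,s)$, nested ones included, and let $E_0=0$. We claim that $E_k(t,s)\le2m_08^kA_t(s)$. If this holds for the levels below $k$, a marked step of a correction of level $l$ causes at most $4nm_08^la_\tau$ trajectories in expectation. By \eqref{tele},
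\[
E_k(t,s)\le m_06^k+\sum_{l=1}^{k-1}6^{k-l}\Big(1+\frac{4nm_08^lA}{\gamma}\Big)\le\frac65m_06^k+\frac{12n}{\gamma}m_08^kA\le2m_08^kA .
\]

\emph{Step 4: Confidence.} Take the smallest $k$ with $\eta2^{-k}\bar A\le\varepsilon/8$. The computation of $\widehat W_k(T,s)$ uses $\tilde v$ only at pairs reachable from $s$ in one or more steps. By \eqref{vt} and Step 2, its root mean square distance to $v(s)$ is at most $\varepsilon/4$. By Step 3, it takes at most $2NTm_0(16\eta/\varepsilon)^3\bar A^4$ draws in expectation. We interrupt a run, with output zero, when it reaches $16$ times this number. By the Chebyshev and Markov inequalities, a run is $\varepsilon$-accurate with probability at least $7/8$. By Hoeffding's inequality, the median of $\lceil4\ln(1/\delta)\rceil$ independent runs is $\varepsilon$-accurate with probability at least $1-\delta$. The total number of draws is bounded by \eqref{Q}.
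\end{proof}

\subsection{Graded Hyperspaces}

It remains to obtain $\tilde v$. As in \cite{RY}, we regard a family of problems as one system, in which the configuration is a part of the state. Each pair has an observable row vector of features $\varPhi_s\in\Rb^M$, with $\|\varPhi_s\|_2\le1$. Let $\varepsilon_0>0$ and $B>0$ be known. We call the system a \emph{graded hyperspace} if $\Sc$ is divided into observable grades $\Sc_1,\dots,\Sc_J$ with the following properties.
\begin{description}
\item[Order:] No transition leads to a higher grade.
\item[Proxies:] If $s$ can be entered by a transition within its own grade, we know a \emph{proxy} of $s$. This is either a number within $\varepsilon_0$ of $v(s)$, or a pair of a lower grade whose value is within $\varepsilon_0$ of $v(s)$.
\item[Approximation:] For each $k$ there is an unknown $\theta_k$, with $\|\theta_k\|_2\le B$, such that $|v(s)-\varPhi_s\theta_k|\le\varepsilon_0$ for all $s\in\Sc_k$.
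\end{description}

A finite-horizon problem is graded by the number of remaining stages. No proxies are needed, and the only requirement is that the features approximate its value function. A discounted problem can be treated through its finite-horizon truncations, if the features approximate their values.

A discounted problem can also be placed at the end of a chain of configurations, which starts from a solved one and along which the value changes by at most $\varepsilon_0$ at a time. The proxy of a pair is then its copy in the preceding configuration. For example, the discount factor may be raised from $0$ to $\alpha$ in steps of at most $\varepsilon_0/H^2$.

\subsection{Least Squares on Core Sets}

For each grade $k$ we keep a \emph{core set} $\Cc_k\subset\Sc_k$, initially empty, with labels $\ell_s$, $s\in\Cc_k$. Define
\[
\varLambda_k=\frac{\varepsilon_0^2}{B^2}\,I+\sum_{s\in\Cc_k}\varPhi_s^\top\varPhi_s,\qquad
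\hat\theta_k=\varLambda_k^{-1}\sum_{s\in\Cc_k}\varPhi_s^\top\ell_s .
\]
A pair $s\in\Sc_k$ is \emph{covered} if $\varPhi_s\varLambda_k^{-1}\varPhi_s^\top\le1$, and its \emph{prediction} is then $\varPhi_s\hat\theta_k$. From now on, the resolution is
\begin{equation}
\label{eta}
\eta=8\sqrt D\,\varepsilon_0,\qquad\text{where}\quad D=M\big[6+2\log_2\big(1+B^2/\varepsilon_0^2\big)\big].
\end{equation}
The following estimates are standard; compare \cite{Yin}.

\begin{lemma}
\label{l:core}
If only uncovered pairs are added to $\Cc_k$, then $|\Cc_k|\le D$. If, in addition, $|\ell_s-v(s)|\le\varepsilon_0$ on $\Cc_k$, then the prediction at every covered pair of grade $k$ is within $3\sqrt D\,\varepsilon_0$ of its value.
\end{lemma}

\begin{proof}
Each addition at least doubles $\det\varLambda_k$. Bounding the determinant by the trace, we find that $x=|\Cc_k|/M$ satisfies
\[
2^x\le1+xB^2/\varepsilon_0^2\le(1+x)\big(1+B^2/\varepsilon_0^2\big).
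\]
As $1+x\le2^{x/2}$ for $x\ge6$, the first assertion follows. Next,
\[
\varPhi_s(\hat\theta_k-\theta_k)=-\frac{\varepsilon_0^2}{B^2}\varPhi_s\varLambda_k^{-1}\theta_k+\sum_{s'\in\Cc_k}\big(\varPhi_s\varLambda_k^{-1}\varPhi_{s'}^\top\big)\big(\ell_{s'}-\varPhi_{s'}\theta_k\big).
\]
For a covered $s$, the first term is at most $\varepsilon_0$ in absolute value, and $\sum_{s'}(\varPhi_s\varLambda_k^{-1}\varPhi_{s'}^\top)^2\le1$. By the Cauchy--Schwarz inequality, the second term is at most $2\varepsilon_0\sqrt D$ in absolute value. We add the approximation error $\varepsilon_0$ and use $\sqrt D\ge2$.
\end{proof}

The method keeps a stack of pairs, which at first holds only the pair $s^*$ whose value is sought. It repeats the following \emph{attempt}, with $\delta'=\delta/(2JD+1)$.
\begin{enumerate}
\item Let $s$ be the top of the stack and $k$ its grade. Run the procedure of Theorem~\ref{t:look} at $s$, with failure probability $\delta'$ and fresh draws. At a pair of a lower grade, $\tilde v$ is the prediction. At a pair of grade $k$, it is the numerical proxy or the prediction at the proxy pair.
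\item If a prediction at an uncovered pair is requested, abandon the attempt and put that pair on the stack.
\item If the attempt is completed, remove $s$ from the stack. If $s=s^*$, output the result. Otherwise add $s$ to $\Cc_k$, with the result as its label.
\end{enumerate}
Draws are made only at $s^*$, at states returned by the simulator, and at proxies. No training distribution and no list of the states are needed.

\begin{theorem}
\label{t:main}
Consider a graded hyperspace with arbitrary coherent base measures. Let $\eta\le H$ be given by \eqref{eta}, let $0<\varepsilon\le\varepsilon_0$, and let $T$ and $K$ satisfy \eqref{TK}. For every $s^*\in\Sc$, the output of the method is within $\varepsilon$ of $v(s^*)$ with probability at least $1-\delta$. The number of draws is at most
\[
C\,\frac{JD\,NTH^2\eta}{\varepsilon^{3}}\,\exp\big(CnN^2K\big)\,\ln\frac{JD}{\delta}.
\]
\end{theorem}

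\begin{proof}
The grades strictly decrease from the bottom of the stack to its top. While a pair waits on the stack, only core sets of lower grades change. Thus a pair pushed in step 2 is still uncovered when it is added, and Lemma~\ref{l:core} allows at most $D$ pushes per grade. Every attempt ends with a push or a removal, so there are at most $2JD+1$ attempts. Because of the interruption rule, each of them uses at most $Q(\delta')$ draws. This proves the bound on the effort.

Condition on the history before an attempt, and suppose all labels obtained so far are $\varepsilon$-accurate. Complete the definition of $\tilde v$ in step 1 by setting $\tilde v=v$ wherever a prediction at an uncovered pair would be requested. The resulting function does not depend on the draws of this attempt. It is defined at all pairs reachable from $s$, by the order and proxy properties. By Lemma~\ref{l:core},
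\[
|\tilde v-v|\le3\sqrt D\,\varepsilon_0+\varepsilon_0\le\eta/2 .
\]
Theorem~\ref{t:look} shows that an idealized attempt with this function errs by more than $\varepsilon$ with probability at most $\delta'$. Run on the same random numbers, the real attempt is either abandoned or identical to the idealized one. Hence the probability that it produces the first inaccurate result is at most $\delta'$. Summation over the attempts completes the proof.
\end{proof}

The bound does not involve the number of states, and $\varepsilon$ may be arbitrarily small in comparison with the feature error $\varepsilon_0$. Apart from evaluations of the base measure, the arithmetic work per draw is polynomial in $M$ and $n$.

\begin{corollary}
\label{c:poly}
Let $L\ge1$. Suppose that at every nonterminal pair of a graded hyperspace, $\Pb\{\gap(j)\le x\}\le Lx$ for all $x>0$, and either the successor is deterministic or $Y$ has a density bounded by $L$. There is an absolute constant $C_0$ such that if
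\begin{equation}
\label{threshold}
\varepsilon_0\sqrt D\le\frac{1}{C_0\,nN^2LH},
\end{equation}
then every accuracy $\varepsilon\le\varepsilon_0$ is attained, with probability at least $1-\delta$, after at most
\[
C\,JDNH^3\varepsilon^{-4}\,\ln\frac8\varepsilon\,\ln\frac{JD}{\delta}
\]
draws.
\end{corollary}

\begin{proof}
We have $p(s)\le5L\eta$, and so we may take $K=15L\eta H\log_2(8\eta/\varepsilon)$. For $C_0$ large enough, \eqref{threshold} gives $\eta\le1$ and $\exp(CnN^2K)\le8\eta/\varepsilon$. It remains to apply Theorem~\ref{t:main}.
\end{proof}

In policy evaluation, the condition on the gaps is void. In a finite-horizon problem with exact features, $\varepsilon_0$ is at our disposal, and \eqref{threshold} holds for an inverse polynomial choice. The density condition holds, in particular, if the cost contains an independent noise with bounded density.

The method also yields a policy. Replace $\delta$ by $\delta/|\Sc|$, which costs a logarithmic factor, and fix the random numbers. With probability at least $1-\delta$, the outputs for all possible targets $s^*$ are then $\varepsilon$-accurate. Choosing the control with the smallest output defines a deterministic Markov policy, which can be computed on demand. Its evaluation operator maps $v$ to at most $v+2\varepsilon\alpha_s$, and it satisfies \eqref{nonexp}. The risk of this policy therefore exceeds the optimal value by at most $2\varepsilon H$.

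\section{A Problem That Cannot Be Learned Alone}
\label{s:lower}

\subsection{Description}

We use the mapping \eqref{two} with any $c\in(0,1]$, one control per state, and the discount factor $\alpha=1-1/H$, where $H\ge8$. Let $d=\lceil H\rceil$, and let $r$ be a large integer. The symbol $o(1)$ denotes quantities that tend to zero as $r\to\infty$, uniformly over the states and instances.

A state is $i=(k,\zeta_0,\dots,\zeta_{r-1})$, where $k$ is an integer modulo $d$ and the $\zeta_t$ are signs. A transition draws a fair sign $\zeta$ and leads to $(k+1,\zeta,\zeta_0,\dots,\zeta_{r-2})$. We denote the two successors by $i_+$ and $i_-$. With each state we associate the vector
\[
x(i)=\sum_{t=0}^{r-1}\alpha^t\zeta_t\,e_{k-1-t}\in\Rb^d ,
\]
where the indices are taken modulo $d$. Then $x(i_\pm)=\alpha x(i)\pm e_k+o(1)$. Since $\alpha^d\le\exp(-1)$,
\begin{equation}
\label{norms}
\|x(i)\|_1\le H,\qquad
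\|x(i)\|_2^2\le\sum_{t<d}\Big(\frac{\alpha^t}{1-\alpha^d}\Big)^2=\frac{1+\alpha^d}{(1-\alpha^d)(1-\alpha^2)}\le2H .
\end{equation}
The features are the constant $1/2$ and the entries of $x(i)x(i)^\top/(4H)$. Thus $M=d^2+1$ and $\|\varPhi_i\|_2\le1$.

The cost of a transition from $i$ is $\mu(i)+\xi_\zeta$. With $b=c/32$, the noise $\xi_+$ is uniform on $[-2b,2b]$ and the noise $\xi_-$ is uniform on $[-b,b]$. Instances differ only in the mean cost $\mu(\cdot)$. In all of them, $Y$ has a density bounded by $1/(2b)=16/c$.

For a function $f$ of the state, put
\[
\bar f(i)=\tfrac12\big[f(i_+)+f(i_-)\big],\qquad \Delta_f(i)=\alpha\big[f(i_+)-f(i_-)\big].
\]
The two draws of a batch have different signs with probability $1/2$. It follows from \eqref{two} that
\[
\Dc f=\mu+\sigma_0+\alpha\bar f+\psi(\Delta_f),\qquad
\psi(\Delta)=\frac c4\Big(\Eb|\Delta+\xi_+-\xi_-|-\Eb|\xi_+-\xi_-|\Big),
\]
where $\xi_+$ and $\xi_-$ are independent, and $\sigma_0\in[0,1/16]$ is the risk of the noise alone. We have $\Eb|y+\xi_+|\le b+y^2/(4b)$ for all real $y$, with equality if $|y|\le2b$. As $\psi$ is also even and convex,
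\begin{equation}
\label{psi}
0\le\psi(\Delta)\le2\Delta^2,\qquad\text{and}\qquad\psi(\Delta)=2\Delta^2\ \text{ if }\ |\Delta|\le b .
\end{equation}
Since $1+\alpha H=H$, for every $f$ the instance with the mean cost
\begin{equation}
\label{mu}
\mu_f=f-\alpha\bar f-\psi(\Delta_f)
\end{equation}
has the value function $H\sigma_0+f$.

Our family consists of the \emph{null instance}, with $f=0$ and $\mu=0$, and of the instances defined by
\[
f_w(i)=a\,\langle w,x(i)\rangle^2+\alpha aH,\qquad w\in\{-1,1\}^d,\qquad a=\frac{1-\alpha^3}{32\alpha^4}.
\]
The next lemma explains the choice of the coefficient. Where $\psi$ is quadratic, the policy evaluation equation with $\mu=0$ reduces to the Riccati equation $a(1-\alpha^3)=32\alpha^4a^2$, and $a$ is its nonzero root.

\begin{lemma}
\label{l:ric}
For all $w$ and $i$, we have $3/32\le f_w(i)\le H$. For every $\omega\in[0,1]$, we have $|\mu_{\omega f_w}(i)|\le1/2+o(1)$. If $|\langle w,x(i)\rangle|\le cH/16$, then $\mu_{f_w}(i)=o(1)$.
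\end{lemma}

\begin{proof}
Write $f=f_w$, $\Delta=\Delta_f(i)$, and $z=\langle w,x(i)\rangle$. By \eqref{norms}, $|z|\le H$. Since $\alpha^2\ge3/4$, we have $a\le1/(6H)$. Also, $\alpha aH=(1+\alpha+\alpha^2)/(32\alpha^3)\ge3/32$. These estimates give the bounds on $f$.

At the successors, $z$ becomes $\alpha z\pm w_k+o(1)$. As $w_k^2=1$,
\begin{gather*}
f(i)-\alpha\bar f(i)=a(1-\alpha^3)z^2+o(1),\\
\Delta=4a\alpha^2zw_k+o(1),\qquad 2\Delta^2=32\alpha^4a^2z^2+o(1).
\end{gather*}
By the choice of $a$, we obtain $f(i)-\alpha\bar f(i)=2\Delta^2+o(1)$. Therefore
\[
\mu_{\omega f}(i)=2\omega\Delta^2-\psi(\omega\Delta)+o(1).
\]
Moreover, $4a\alpha^2=(1-\alpha^3)/(8\alpha^2)\le1/(2H)$, and so $|\Delta|\le|z|/(2H)+o(1)$. Thus $|\Delta|\le1/2+o(1)$ always, and $|\Delta|\le b+o(1)$ if $|z|\le cH/16$. The remaining assertions follow from \eqref{psi} and the continuity of $\psi$.
\end{proof}

For large $r$, all costs lie in $[-1,1]$. The functions $H\sigma_0+\omega f_w$ are exact linear combinations of the features. Their coefficients are $2(H\sigma_0+\omega\alpha aH)$ and the entries of $4H\omega a\,ww^\top$, and the norm of the coefficient vector is at most $2H$.

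\subsection{Results}

\begin{theorem}
\label{t:lower}
Let $c\in(0,1]$ and $H\ge8$. For $r$ large enough, the family just described, in which the features are exact and the densities are bounded by $16/c$, has the following properties.
\begin{enumerate}
\item[\textup{(i)}] Suppose a method estimates the value of a prescribed state within $1/25$, with probability at least $3/4$, on every instance of the family. Then it needs at least $\frac15\exp(c^2H/1024)$ draws in the worst case. This is so even if it knows the transition matrix and the features, and may draw adaptively at any state.
\item[\textup{(ii)}] Every instance is the highest grade of a hyperspace of problems with the same transition matrix, features, and noise, in which the method of section~\ref{s:learn} attains this accuracy and confidence with a number of draws polynomial in $H$ and $1/c$.
\end{enumerate}
\end{theorem}

\begin{proof}
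(i) Let $w$ be uniformly distributed, and put $\phi=\exp(-c^2H/1024)$. By Hoeffding's inequality and \eqref{norms}, for every fixed state $i$,
\[
\Pb\big\{|\langle w,x(i)\rangle|>cH/16\big\}\le2\phi .
\]
Outside this event, Lemma~\ref{l:ric} shows that the distributions of a draw at $i$ in the null instance and in instance $w$ have total variation distance at most $|\mu_{f_w}(i)|/(2b)=o(1)$. Choose $r$ so that this distance is at most $\phi/2$.

Run a method that makes at most $q$ draws on both instances, with the same internal randomization. Couple the draws maximally for as long as the two runs agree. The states queried in the null run are independent of $w$. Therefore the runs differ with probability at most $q(2\phi+\phi/2)$.

The two values differ by at least $3/32>2/25$ at every state. Both outputs are correct with probability at least $1/2$, and in that case the runs differ. Hence $\frac52q\phi\ge\frac12$, as claimed.

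(ii) Put $B=2H$ and $L=16/c$. Choose $\varepsilon=\varepsilon_0\le1/25$, inverse polynomial in $H$ and $1/c$, so that \eqref{threshold} holds. Let $J=\lceil H/\varepsilon_0\rceil+1$. If the given instance is defined by $f$, let grade $k$ be the instance defined by $\frac{k-1}{J-1}f$. The first grade has the known value $H\sigma_0$, which serves as a numerical proxy. In the other grades, the proxy of a state is its copy in the preceding grade. By Lemma~\ref{l:ric}, this is a graded hyperspace, and Corollary~\ref{c:poly} applies.
\end{proof}

The obstacle in (i) is different from the overfitting observed in \cite{RY}. Exponentially many members of the feature space solve the policy evaluation equation at all states that a method is likely to examine. Which of them is the value function is decided in states that are rare, but toward which the risk measure shifts its weight. In a hyperspace, the correct solution is followed from one configuration to the next.

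Finally, we show that the grading alone is not sufficient, so that the factor involving $K$ in Theorem~\ref{t:main} cannot be omitted. The first example is of the familiar hidden leaf type \cite{KMN}.

\begin{proposition}
\label{p:ties}
Consider finite-horizon policy evaluation with the mapping \eqref{two} and confidence $3/4$.
\begin{enumerate}
\item[\textup{(i)}] For every $\varepsilon_0\le1$ and every integer $K\ge32/c^2$, there is a family with feature error at most $\varepsilon_0$ and at most $K$ near ties, on which accuracy $\varepsilon_0/5$ requires $\frac12\exp(c^2K/32)$ draws.
\item[\textup{(ii)}] For every integer $d\ge8$, there is a family with $d^2+1$ stages and $d^2+1$ exact features, on which accuracy $1/25$ requires $\frac16\exp(c^2d/1024)$ draws.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The system draws $K$ fair signs and remembers them. All features are zero, and $p(s)\le1$ at each of the $K$ nonterminal stages. The null instance has no costs. In instance $w\in\{-1,1\}^K$, the terminal cost is $\varepsilon_0$ if at least $(\frac12+\frac c8)K$ signs agree with $w$, and all other costs are zero.

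The mapping \eqref{two} gives weight $\frac12+\frac c4$ to the worse of two equally likely outcomes. By Hoeffding's inequality, the initial value in instance $w$ is thus at least $\varepsilon_0(1-\exp(-c^2K/32))\ge\varepsilon_0/2$. For a uniform $w$, a fixed terminal state has a nonzero cost with probability at most $\exp(-c^2K/32)$. The coupling argument of Theorem~\ref{t:lower} completes the proof.

(ii) Take the family of Theorem~\ref{t:lower} with $\alpha=1-1/d$, and unfold it into stages $t=0,\dots,d^2$. Remove the discounting, and multiply the costs at stage $t$ by $\alpha^t$. At the last stage, let the cost be $\alpha^{d^2}v(i)$ plus a noise uniform on $[-\frac12,\frac12]$. The value at stage $t$ is then $\alpha^tv$ plus a constant common to all instances, so the features are exact. At the last stage, the draws in the null instance and in instance $w$ differ in total variation by at most $d\exp(-d)\le\phi/2$. The same coupling gives $3q\phi\ge\frac12$.
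\end{proof}

\section{Conclusion}

Our results lead to the following picture of risk-averse learning with features:
\begin{itemize}
\item Because the draws in a batch are independent, the nonlinear part of any mini-batch mapping is controlled by the probability of a near tie;
\item In a graded hyperspace, the effort is exponential in the number of near ties rather than in the horizon, and this dependence is necessary;
\item A feature model that is used only to steer the simulation affects the effort, but not the attainable accuracy;
\item For a stationary discounted problem, exact features and bounded densities are not enough, and access to neighboring problems can reduce the effort from exponential to polynomial.
\end{itemize}
The method needs a simulator that can be restarted at visited states and at proxies, and its constants have not been optimized. The lower bounds are proved for the mapping \eqref{two}. Whether Theorem~\ref{t:lower} extends to every mini-batch mapping other than the expectation remains open.

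\end{document}
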